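# EXACT WORST-CASE RATES FOR EMPIRICAL ESTIMATES IN THE LONG-ONLY MARKOWITZ MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markowitz problem without short sales when the distribution of $n$ returns is replaced by the empirical distribution of $N$ independent observations. Each return has a bounded exponential moment or a bounded moment of order $p>2$, and the dependence between assets is arbitrary. For fixed positive risk aversion, all $N$ and all $n\ge3$, we determine the worst-case order in probability of the error in the optimal value and of the loss of utility. We do the same for the error in the portfolio when the covariance matrix is bounded below by a small constant. Under $p$ moments the estimates are uniformly consistent exactly when $n=o(N^p)$. The empirical portfolio has the minimax rates under exponential tails. Under $p$ moments it misses them for large $n$, and clipping the returns restores them.

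**Keywords:** Markowitz model, empirical estimates, convergence rate, heavy tails, high dimension, minimax rate.

## 1. INTRODUCTION

Consider a vector $\xi=(\xi_1,\dots,\xi_n)$ of asset returns on a probability space $(\Omega,\mathcal S,P)$, with distribution $F$, mean $\mu$ and covariance matrix $C$. Fix $K>0$ and put $X=\{x\in R^n: x\ge0,\ \sum_jx_j\le1\}$. The Markowitz problem is:

Find
$$\varphi(F)=\max\{U_F(x)\mid x\in X\},\qquad U_F(x)=\mu^Tx-Kx^TCx. \tag{1}$$

We write $x(F)$ for a maximizer, chosen measurably, and $F^N$ for the empirical distribution of an independent sample $\xi^1,\dots,\xi^N$ from $F$. Solving (1) with $F^N$ in place of $F$ causes three errors:
$$T_1=|\varphi(F^N)-\varphi(F)|,\qquad T_2=\varphi(F)-U_F(x(F^N)),\qquad T_3=\|x(F^N)-x(F)\|^2.$$
Here $\|\cdot\|$ is the Euclidean norm. We call $T_2$ the regret.

Kaňková [7] considered fixed $n$ and marginal densities with exponential decay. She proved that
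$$P\{N^\beta T>t\}\longrightarrow0\quad\text{as }N\to\infty,\quad\text{for every }t>0, \tag{2}$$
holds with any $\beta<1/2$ for $T=T_1$, and for $T=T_3$ if $C$ is positive definite.

For fixed $n$ more is now known. Heavy tails in stochastic programs are treated in [8], and in minimum-variance portfolios in [5]. Under fourth moments the optimal value satisfies a central limit theorem [6].

For growing $n$ the standard tool is the inequality of Fan, Zhang and Yu [4], which bounds $T_1$ and $T_2$ by the largest entrywise errors of the sample mean and covariance. Under $p$ moments it cannot give uniform consistency unless $n=o(N^{p/2-1})$, as is seen from independent returns equal to $\pm\sqrt N$ with total probability $N^{-p/2}$ and to zero otherwise. The general upper bounds of [13], [16] allow heavy tails, but they involve moments of a gradient norm or a Lipschitz modulus, which may grow with $n$. Sharp rates are known for the related problem of convex aggregation with bounded or Gaussian data [2], [10], [17]. Moment-dependent rates for aggregation of a finite class appear in [1].

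We find the worst-case orders of $T_1,T_2,T_3$ jointly in $n$ and $N$, with no logarithmic gaps, under marginal tail conditions alone (and a lower bound on $C$ for $T_3$). We also find the best orders of $T_2$ and $T_3$ that any estimator can reach. For example, take four moments and $n=N$, where the entrywise bound does not give consistency. Then $T_1$ and $T_2$ have order $N^{-3/8}$ and $T_3$ has order $N^{-2/5}$. After clipping, all three have order $\sqrt{(\log N)/N}$.

Several ideas are borrowed. Lower bounds on empirical squares are known to need few moments [14], [15]. Penalized suprema like the one in Lemma 2 come from [12], and its proof uses Bellec's refinement [2] of Maurey's argument. Truncation is a standard device in covariance estimation [9]. Rare large coordinates were used against $\ell_1$ methods in [11]. Lemma 4 follows the usual testing method, as in [1], [17].

## 2. PROBLEM ANALYSIS

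We fix one of two conditions, required for all $j$:

- **(P)** $\mathsf E|\xi_j|^p\le1$, where $p>2$;
- **(E)** $\mathsf E\exp|\xi_j|\le e^2$.

Dividing the returns by a constant and multiplying $K$ by it only rescales $U_F$. Hence (E) covers the distributions of [7]. In case distinctions, **(E) is counted under "$p>4$"**.

Let $\mathcal F_n$ be the class of distributions satisfying the chosen condition, and $\mathcal F_n(\lambda)$ its subclass with $C\succeq\lambda I$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the tail condition, on $K$ and, where it occurs, on $\lambda$.

**The rates.** Put $\alpha=\min\{1/2,1-2/p\}$ under (P) and $\alpha=1/2$ under (E). For $0<q\le1$ let
$$b(q)=q^{-1/p}\ \text{ under (P)},\qquad b(q)=\log(e^2/q)\ \text{ under (E)},\qquad H(q)=q\,b(q)^2,$$
and extend $b$ and $H$ as constants beyond $q=1$. Then $P\{|\xi_j|>b(q)\}\le q$. With $\ell=\log(en)$, define
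$$\psi=\begin{cases}nN^{-2\alpha},&n\le N^\alpha,\\ \big(\log(en/N^\alpha)/N\big)^\alpha,&n>N^\alpha,\end{cases}\qquad
\rho=\begin{cases}(\ell/N)^\alpha,&p\le4,\\ H(n^2/N)/n,&p>4,\ n\le\sqrt N,\\ \psi,&p>4,\ n>\sqrt N.\end{cases}$$
Under (P) let
$$\pi_1=\Big(\frac n{N^p}\Big)^{\frac{p-2}{p^2}},\qquad \pi_2=\Big(\frac n{N^{p-1}}\Big)^{\frac{p-2}{p^2-2p+2}}\,1\{n>N^\alpha\}.$$
Under (E) let $\pi_1=\pi_2=0$.

An error $T$ has *exact order* $r=r(n,N)$ on a class if both of the following hold, with $F$ ranging over that class:

- **(U)** $\lim_{B\to\infty}\sup_{n,N\ge1}\sup_FP\{T\wedge1>Br\}=0$;
- **(L)** for some $c>0$ and all $n\ge3$, $N\ge1$, we have $\sup_FP\{T\ge c(r\wedge1)\}\ge c$.

The function $H$ is nondecreasing and concave. With $\gamma=1-2/p$ under (P) and $\gamma=3/4$ under (E),
$$H(tq)\lesssim t^\gamma H(q)\quad(0<t,q\le1),\qquad H(q)\lesssim q^\alpha,\qquad H(\ell/N)\lesssim\rho. \tag{3}$$
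Only the last relation for $p>4$, where $\gamma>1/2$, needs comment. If $n\le\sqrt N$, take $t=\ell/n^2$ and $q=n^2/N$. Otherwise use subadditivity and $\ell=\log(en/\sqrt N)+\frac12\log N$.

Subadditivity of $t^\alpha$ also gives, for $n>N^\alpha$ and $r\ge\psi$,
$$\big(\log(enr)/N\big)^\alpha\le\psi+N^{-\alpha}\log^\alpha(N^\alpha r). \tag{4}$$

**A least squares form.** As in [4], [6], we write the variance as a minimum. Let $z=(1,\xi-\mu)$, with coordinates numbered $0,\dots,n$. For $\theta=(a,x)\in R\times X$ and a distribution $Q$ of $\xi$, put
$$V_Q(\theta)=\mu^Tx-a-\frac1{4K}-K\,\mathsf E_Q(\theta^Tz)^2=U_Q(x)-K\Big(\mathsf E_Q\theta^Tz+\frac1{2K}\Big)^2.$$
Here $\mu$ is always the mean of $F$. Maximizing the concave function $V_Q$ is equivalent to solving (1) for $Q$. Let $a^*=-1/(2K)$, $x^*=x(F)$ and $\theta^*=(a^*,x^*)$. Then
$$\begin{aligned}D(\theta):=\varphi(F)-V_F(\theta)&=\varphi(F)-U_F(x)+K(a-a^*)^2\\&\ge K(x-x^*)^TC(x-x^*)+K(a-a^*)^2.\end{aligned} \tag{5}$$
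We mostly work on $\Theta=\{a:|a-a^*|\le K^{-1/2}\}\times X$, where $\|\theta\|_1\le A:=1+|a^*|+K^{-1/2}$.

**Clipping.** Write $\mathsf E_N$ for the sample average and $[Y]_s=(\mathsf E|Y|^s)^{1/s}$. Bernstein's inequality [3] gives, for $|Y|\le B$ and $s\ge2$,
$$[(\mathsf E_N-\mathsf E)Y]_s\lesssim\sqrt{s\,\mathsf EY^2/N}+sB/N,\qquad [\mathsf E_N|Y|]_s\lesssim\mathsf E|Y|+sB/N. \tag{6}$$

For $\tau\ge1$, let $\xi^{(\tau)}$ be obtained by projecting each coordinate of $\xi$ onto $[-\tau,\tau]$. Let $F_\tau$ and $F^N_\tau$ be its true and empirical distributions, and put
$$\eta=(1,\xi^{(\tau)}-\mu),\qquad\Gamma=(\mathsf E_N-\mathsf E)\eta\eta^T.$$
Since $|\mu_j|\le2$, we have $|\eta_j|\le3\tau$, and each of $|z_j|,|\eta_j|$ exceeds $3b(q)$ with probability at most $q$. As $\int_0^qb^2\lesssim H(q)$, every event $\mathcal A$ satisfies
$$\mathsf E(z_j^2+\eta_j^2)1_{\mathcal A}\lesssim H(P(\mathcal A)). \tag{7}$$

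If $1\le L\le N$ and $\tau\ge b(L/N)$, then
$$\mathsf E|z_jz_k-\eta_j\eta_k|\lesssim H(L/N), \tag{8}$$
$$\mathsf E|\Gamma_{jk}|\lesssim N^{-1/2}+\tau^2L/N,\qquad[\Gamma_{jk}]_{4L}\lesssim(L/N)^\alpha+\tau^2L/N. \tag{9}$$
Relation (8) follows from (7). For (9), use (6) with $\mathsf E\eta_j^4\lesssim1$ if $p>4$, and with $\mathsf E\eta_j^4\lesssim\tau^{4-p}\le\tau^4L/N$ if $p\le4$.

## 3. SOME AUXILIARY ASSERTIONS

**Lemma 1.** Let $1\le m\le n$ be real, $d=en/m$, and $\omega(u)=\|u\|_1+\sqrt m\|u\|$. For random variables $y_j,y_{jk}$ $(0\le j,k\le n)$ there are random variables $Y,Y'$ such that, for all $u\in R^{n+1}$,
$$\sum_j|u_jy_j|\le\omega(u)Y,\qquad\mathsf EY\le d^{1/s}\max_j[y_j]_s\qquad(s\ge2),$$
$$\sum_{j,k}|u_ju_ky_{jk}|\le\|u\|_1\omega(u)Y',\qquad\mathsf EY'\le d^{2/s}\max_{j,k}[y_{jk}]_s\qquad(s\ge4).$$

**Proof.** For $s'=s/(s-1)$ we have $\|u\|_{s'}\le\|u\|_1^{1-2/s}\|u\|^{2/s}$. Hence $\|u\|_{s'}\le m^{-1/s}\omega(u)$, and $\|u\|_{s'}^2\le m^{-2/s}\|u\|_1\omega(u)$ if $s\ge4$. Apply the inequalities of Hölder and Jensen with $Y=(m^{-1}\sum|y_j|^s)^{1/s}$ and $Y'=(m^{-2}\sum|y_{jk}|^s)^{1/s}$. □

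The powers of $d$ are bounded when $s=4\log d$. The case $m=1$ controls maxima.

**Lemma 2.** Let $\ell\le N$, $\tau\ge b(\ell/N)$ and
$$W=\sup_{\|u\|_1\le1}\Big\{\|\Gamma u\|_\infty-\tfrac12\mathsf E(u^T\eta)^2\Big\}.$$
Then $\mathsf EW\lesssim\rho+\tau^2\ell/N$.

**Proof.** For $p\le4$, use $W\le\max|\Gamma_{jk}|$ and (9) with $L=\ell$. Now let $p>4$; under (E), read $p$ as $8$ in this proof. Put $r^2=\rho+\tau^2\ell/N$ and
$$Z_j=\sup\{|(\Gamma u)_j|:\ \|u\|_1\le1,\ \mathsf E(u^T\eta)^2\le r^2\},\qquad Z=\max_jZ_j.$$
Rescaling $u$ gives $\|\Gamma u\|_\infty\le Z\max\{1,[u^T\eta]_2/r\}$ for $\|u\|_1\le1$. So $W\le Z+Z^2/(2r^2)$, and it suffices to show $[Z]_2\lesssim r^2$.

We use [2, Proposition 1]: the convex hull of $M\ge2$ points of the Euclidean unit ball, intersected with the centred ball of radius $s$, has Gaussian width at most
$$\min\Big\{4\sqrt{1\vee\log(4eM(s^2\wedge1))},\ s\sqrt M\Big\}.$$
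Let $v_0,\dots,v_n\in R^N$ have norms at most $R_0$, let $1\le m\le n$, and let $\varepsilon$ be a vector of independent symmetric signs. Dividing the vectors by $R_0+s\sqrt m$ and comparing signs with Gaussian variables, we get
$$\mathsf E_\varepsilon\sup\Big\{|\varepsilon^Tv|:v=\sum u_kv_k,\ \|u\|_1\le1,\ \|v\|\le s\Big\}\lesssim(R_0+s\sqrt m)\sqrt{\log(en/m)}. \tag{10}$$
When $m=n$ the term $R_0$ can be omitted.

Take $(m_0,q_0)=(n,n^2/N)$ if $n\le\sqrt N$, and $(m_0,q_0)=(1/\rho,1)$ otherwise. For $i\ge0$ set
$$b_i=3\cdot2^ib(q_0),\qquad m_i=\max\{1,16^{-i}m_0\},\qquad L_i=\log(en/m_i).$$
The definition of $\rho$ and (4) give
$$b_0\le3\tau,\qquad b_0^2m_0L_0/N\lesssim\rho,\qquad b_0\sqrt{H(q_0)L_0/N}\lesssim\rho. \tag{11}$$
Also $L_i\le\min\{\ell,(1+3i)L_0\}$ and $m_iL_i\le16^{-i}(1+3i)m_0L_0+\ell$.

Fix $j$. Split the sample space into $\mathcal A_0=\{|\eta_j|\le b_0\}$ and $\mathcal A_i=\{b_{i-1}<|\eta_j|\le b_i\}$, $i\ge1$. Only indices with $b_i\le6\tau$ occur. For $i\ge1$ we have $P(\mathcal A_i)\lesssim2^{-ip}q_0$, so (3), (6) and (7) give
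$$\mathsf E\max_k\mathsf E_N\eta_k^21_{\mathcal A_i}\lesssim2^{-i(p-2)}H(q_0)+\tau^2\ell/N.$$
This holds for $i=0$ too when $n>\sqrt N$. When $n\le\sqrt N$ it is not needed for $i=0$, because $m_0=n$.

Every $u$ in the definition of $Z_j$ satisfies $\mathsf E_N(u^T\eta)^2\le r^2+Z$. Symmetrize, and apply (10) conditionally on the sample to the vectors of sample values of $N^{-1/2}\eta_j\eta_k1_{\mathcal A_i}$, with
$$m=m_i,\qquad s=b_i\sqrt{r^2+Z},\qquad R_0^2=b_i^2\max_k\mathsf E_N\eta_k^21_{\mathcal A_i}.$$
Writing $\bar r^2=r^2+\mathsf EZ$, we obtain
$$\mathsf EZ_j\lesssim\sum_{i:\,b_i\le6\tau}b_i\sqrt{\frac{L_i}N}\Big(\bar r\sqrt{m_i}+2^{-i(p-2)/2}\sqrt{H(q_0)}+\tau\sqrt{\frac\ell N}\Big)\lesssim\bar r\,r+r^2.$$
The last step uses (11), $\sum b_i\lesssim\tau$ and $p>4$.

The functions $\eta_ju^T\eta$ are bounded by $9\tau^2$ and have variance at most $9\tau^2r^2$. By Talagrand's inequality in Bousquet's form [3], for an absolute constant $c$,
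$$P\big\{Z_j>2\mathsf EZ_j+c\big(\tau r\sqrt{t/N}+\tau^2t/N\big)\big\}\le e^{-t}.$$
A union bound over $j$ and integration give $[Z]_2\lesssim\bar r\,r\le r\sqrt{r^2+[Z]_2}$. Hence $[Z]_2\lesssim r^2$. □

Large observations can greatly increase an empirical second moment. The next lemma limits how much they can decrease it. Put
$$\Lambda(\theta)=\mathsf E_N\big((\theta^T\eta)^2-(\theta^Tz)^2\big)_+.$$

**Lemma 3.**

(a) If $\ell\le N$ and $\pi_1\le1$, there is $\tau\ge b(\ell/N)$ with
$$\tau^2\ell/N+\mathsf E\sup_\Theta\Lambda\lesssim H(\ell/N)+\pi_1.$$

(b) Let $1\le m\le n$, $d=en/m$ and $L=\log d\le N$. Let $q=d^{1/(p-1)}/N$ under (P) and $q=L/N$ under (E), and suppose $q\le1$. There are $\tau\ge b(L/N)$ and a random variable $Y$ with
$$\Lambda(\theta)\le(1+\sqrt m\|\theta-\theta^*\|)Y\ \text{ on }\Theta,\qquad\tau^2L/N+\mathsf EY\lesssim H(q).$$

**Proof.** For real $f,g$ and $h>0$, separating the cases $|g|>2h$ and $|g|\le2h$ shows that
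$$(g^2-f^2)_+\le4(|g|-h)_+^2+4h\min\{|f-g|,h\}.$$
Apply this to $f=\theta^Tz/A$, $g=\theta^T\eta/A$ and $h=3b(q)$, for a given $q\le1$. Put $y_j=\mathsf E_N(|\eta_j|-h)_+^2$ and $\zeta_j=|z_j-\eta_j|$, so that $\zeta_0=0$ and $\zeta_j=(|\xi_j|-\tau)_+$ otherwise. By convexity, for any set $G$ of values of $\xi$ and all $\theta\in\Theta$,
$$\Lambda(\theta)\lesssim h^2\,\mathsf E_N1_{G^c}+\sum_j|\theta_j|\big(y_j+h\,\mathsf E_N\zeta_j1_G\big). \tag{12}$$
By (6) and (7), $[y_j]_s\lesssim H(q)+\tau^2s/N$.

For (b), take $G=R^n$ and use $|\theta_j|\le|\theta_j^*|+|\theta_j-\theta^*_j|$. The sum with the fixed weights $|\theta_j^*|$ is bounded in expectation. The other sum is bounded by Lemma 1, with $s=4L$ for the $y_j$. It remains to choose $\tau$ and treat the $\zeta_j$.

Under (E), take $\tau=b(q)$. Then $\mathsf Ee^{\zeta_j}\le1+q$, so $\mathsf E\exp(N\mathsf E_N\zeta_j)\le e^L$ and $[\mathsf E_N\zeta_j]_{4L}\lesssim q$. This proves (b), and $m=1$ gives (a).

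Under (P), take $\tau=N^{1/p}$, so that $\tau^2L/N\lesssim H(q)$. Rosenthal's inequality for nonnegative variables [3] gives
$$[\mathsf E_N\zeta_j]_p\lesssim\mathsf E\zeta_j+N^{1/p-1}[\zeta_j]_p\lesssim N^{1/p-1}.$$
Lemma 1 with $s=p$ proves (b), because $b(q)d^{1/p}N^{1/p-1}=H(q)$.

For (a) under (P), take instead
$$q=\frac{n^{1/p}}N,\qquad\delta=\frac{p-2}{4p},\qquad\tau=(Nn^\delta)^{1/p},\qquad G=\{\|\xi\|_\infty\le Nq\,b(q)\}.$$
Then $H(q)=\pi_1$ and $\tau^2\ell/N\lesssim\pi_1$. Since $Nq\,b(q)=(n/q)^{1/p}$, we also have $P(G^c)\le q$.

The count $N_j=\#\{i:|\xi^i_j|>\tau\}$ is binomial with mean at most $n^{-\delta}$, so $\mathsf E(en^\delta)^{N_j}\le e^e$. By Jensen's inequality,
$$\mathsf E\max_jN_j\le\frac{e+\log n}{1+\delta\log n}\lesssim1.$$
Finally $h\,\mathsf E_N\zeta_j1_G\le3H(q)N_j$. Taking maxima over $j$ in (12) proves (a). □

We turn to the examples behind the lower bounds. Put $c_0=\min\{1/8,(20K)^{-1/2}\}$ and $\lambda_0=c_0^2$. Given $q\in(0,1]$ and $w\in\{0,c_0\}$, write
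$$h=c_0b(q),\qquad v=Kc_0^2H(q),\qquad\kappa=Kw^2.$$
Then $v+\kappa\le1/4$. Below, $I$ is a Bernoulli variable with mean $q$, and $\varepsilon_0,\dots,\varepsilon_n$ are symmetric signs. All underlying variables are independent.

**Lemma 4.** Let $1\le m\le(n-1)/2$ be an integer, $d=\lfloor(n-1)/m\rfloor$, $0<\delta\le1/2$ and $t=v\delta/(v+\kappa)$. If

1. $Nq\delta^2\le\frac14\log d$,
2. $mt\le1$,

then for every estimator $\hat x\in X$ there is $F\in\mathcal F_n(w^2)$ such that, with probability at least $1/10$,
$$\|\hat x-x(F)\|^2\gtrsim mt^2\qquad\text{and}\qquad\varphi(F)-U_F(\hat x)\gtrsim vmt^2.$$
If moreover $w=0$ and $d\ge m^2$, then for every estimator $\hat\varphi$ there is $F\in\mathcal F_n$ such that $|\hat\varphi-\varphi(F)|\gtrsim vmt^2$ with probability at least $1/10$.

**Proof.** Choose $m$ disjoint blocks of size $d$ in $\{2,\dots,n\}$, and let $S$ contain one index of each block. Let $\sigma_j$ be signs with mean $\delta1_S(j)$. Put
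$$y=\frac{v\delta}{2(v+\kappa+(m-1)v\delta^2)}\in[t/4,t/2],\qquad\mu_1=v(1-2m\delta y)+\kappa\in[0,1/4].$$
Define $F_S$ by
$$\xi_1=\mu_1+hI\varepsilon_0+w\varepsilon_1,\qquad\xi_j=-hI\varepsilon_0\sigma_j+w\varepsilon_j\quad(j\ge2).$$
Since $|\xi_j|\le(1+b(q)I)/2$, we have $F_S\in\mathcal F_n(w^2)$. The utility is
$$U_{F_S}(x)=\mu_1x_1-v\Big(x_1-\delta\sum_{j\in S}x_j\Big)^2-v\sum_{j\ge2}(1-\delta^21_S(j))x_j^2-\kappa\|x\|^2.$$
Its gradient vanishes at the feasible point with $x_1^*=1/2$ and $x_j^*=y1_S(j)$ for $j\ge2$. Therefore
$$\varphi(F_S)-U_{F_S}(x)\ge\tfrac34v\sum_{j\ge2}(x_j-x_j^*)^2. \tag{13}$$

In each block, guess that the element of $S$ is the index of the largest coordinate of $\hat x$. A wrong guess contributes at least $y^2/2$ to the sum in (13).

Let $S$ be uniformly distributed, and reveal to the estimator all the variables $I,\varepsilon_j,I\sigma_j$. Fix a block and condition on $S$ outside it. The likelihood ratio of "$j\in S$" against "no index of this block is in $S$" is $\prod_i(1+\delta I^i\sigma_j^i)$. Its second moment is $(1+q\delta^2)^N\le d^{1/4}$. By the Cauchy–Schwarz inequality, the guess is correct with probability at most $(d^{1/4}/d)^{1/2}<4/5$. So at least $m/10$ guesses are wrong with probability at least $1/10$. This proves the first claim.

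For the second, let $F_\emptyset$ be the same model with all $\sigma_j$ symmetric. Its optimal portfolio uses only the first asset, so (13) gives $\varphi(F_S)-\varphi(F_\emptyset)\ge\frac34vmy^2$. Let $J$ be binomial with parameters $m$ and $1/d$. Since $m\delta\le1$, the likelihood ratio of the mixture over $S$ against $F_\emptyset$ has second moment at most
$$\mathsf E\big(1+q((1+\delta^2)^J-1)\big)^N\le\mathsf Ee^{2Nq\delta^2J}\le(1+d^{-1/2})^m\le e.$$
An event of probability below $1/10$ under $F_\emptyset$ thus has probability at most $\sqrt{e/10}$ under the mixture. Every test between them therefore has an error probability of at least $1/10$, and the claim follows. □

In the next example, rarely moving assets appear in the sample to hedge a common shock perfectly.

**Lemma 5.** Assume (P). There are constants $q_1,B>0$ such that the following holds for each integer $k\ge1$ with $q=k/(8N)\le q_1$.

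(a) If $n\ge Bk^p$, then for some $F\in\mathcal F_n$ we have $T_1\wedge T_2\gtrsim H(q)$ with probability at least $1/2$.

(b) If $n\ge B(k^p+k^{p-1}/H(q))$, $n>N^\alpha$ and $H(q)\ge B\psi$, then for some $F\in\mathcal F_n(\lambda_0)$ we have $T_3\gtrsim H(q)$ with probability at least $1/2$.

**Proof.** Put $\mu_0=v/256\asymp H(q)$ and $g=\lceil16k^p\rceil$. In (a) take $w=0$ and $m=l=1$. In (b) take $w=c_0$, $m=\lceil B_1/\mu_0\rceil$ and $l=\lceil m/k\rceil$, where the constant $B_1\ge1$ is fixed below, before $B$. For large $B$ we have $m+gl\le n$.

Let $J$ be uniform on $\{1,\dots,g\}$. There are three kinds of assets:

- $m$ risky assets, with $\xi_j=\mu_0+hI\varepsilon_0+w\varepsilon_j$;
- $g$ groups of $l$ assets, with $\xi_j=-khI\varepsilon_01\{J=i\}+w\varepsilon_j$ in group $i$;
- the remaining assets, with $\xi_j=w\varepsilon_j$.

Since $k^p\le g$, this distribution lies in $\mathcal F_n(w^2)$. Let $t(x)$ be the total weight of the risky assets. Jensen's inequality and $k/g\le1/16$ give
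$$U_F(x)\le\mu_0t(x)-256\mu_0\big(t(x)-\tfrac1{16}\big)_+^2-\kappa\|x\|^2. \tag{14}$$
As $\varphi(F)\ge U_F(0)=0$, it follows that $t(x^*)\le1/8$, $\varphi(F)\le\mu_0/8$ and $\kappa\|x^*\|^2\le\mu_0$.

The number $\nu$ of observations with $I=1$ is at most $k$ with probability at least $7/8$. Condition on the observed $I,J,\varepsilon_0$, with $\nu\le k$. For small $q_1$ we have $k\le N/2$.

Choose $k$ groups that include all groups hit in these $\nu$ observations. Let $x'$ spread weight $1/2$ evenly over the risky assets and weight $1/2$ evenly over these groups. The shocks cancel, so in every observation $x'$ returns $\mu_0/2+w\sum_jx'_j\varepsilon_j$.

For an arbitrary $x$, let $\Delta$ be its average return over the observations with $I=1$ minus that over the observations with $I=0$. Its sample variance is at least $\frac\nu N(1-\frac\nu N)\Delta^2$. Maximizing over $\Delta$ yields
$$U_{F^N}(x)\le\mu_0t(x)+w\sum_jx_j\bar\varepsilon_j+\frac\nu{4K(N-\nu)}, \tag{15}$$
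where $\bar\varepsilon_j$ is the average of $\varepsilon_j$ over the observations with $I=0$. This is also true if $\nu=0$. The last term is at most $4q/K$, hence at most $\mu_0/16$ for small $q_1$.

Write $\hat x=x(F^N)$. In case (a), $\varphi(F^N)\ge\mu_0/2$, so $T_1\ge3\mu_0/8$. By (15), $t(\hat x)\ge1/4$, and then (14) gives $T_2\ge8\mu_0$.

In case (b), $\|x'\|^2\le1/m$, so conditionally
$$\mathsf E\big(\mu_0/2-U_{F^N}(x')\big)_+\le w/\sqrt{mN}+\kappa/m.$$
Since $1/N\lesssim\mu_0$, we can fix $B_1$ so that $\varphi(F^N)\ge7\mu_0/16$ with conditional probability at least $7/8$.

On the set $X'=\{x\in X:\|x-x^*\|^2\le1/m\}$ we have $\sqrt m\|x\|\lesssim1$. With $L=\log(en/m)\le\log(en\mu_0)$, Lemma 1 and Khintchine's inequality give
$$\mathsf E\sup_{x\in X'}\Big|\sum_jx_j\bar\varepsilon_j\Big|\lesssim\sqrt{L/N}.$$
Apply (4) with $r=\mu_0\gtrsim B\psi\ge BN^{-\alpha}$. For large $B$ it makes $(L/N)^\alpha$, and hence $\sqrt{L/N}$, an arbitrarily small multiple of $\mu_0$. So with conditional probability at least $7/8$, the middle term of (15) is at most $\mu_0/8$ on $X'$.

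On these two events, either $\hat x\notin X'$, or (15) gives $t(\hat x)\ge1/4\ge t(x^*)+1/8$. In both cases $T_3\ge1/(64m)\asymp H(q)$. The total probability is at least $\frac78\cdot\frac34>\frac12$. □

## 4. CONVERGENCE RATE

**Theorem 1.** Fix $K>0$. If

1. $\xi^1,\dots,\xi^N$ are independent with distribution $F$,
2. the class $\mathcal F_n$ is defined by (E), or by (P) with a fixed $p>2$,

then on $\mathcal F_n$
$$T_1\ \text{ has exact order }\ N^{-1/2}+\rho+\pi_1,\qquad T_2\ \text{ has exact order }\ \rho+\pi_1.$$
If moreover $0<\lambda\le\lambda_0$ is fixed, then on $\mathcal F_n(\lambda)$
$$T_3\ \text{ has exact order }\ \psi+\min\{\pi_1,\pi_2\}.$$

The second theorem shows which of these terms can be avoided.

**Theorem 2.** Keep the assumptions of Theorem 1.

(a) For every estimator of the portfolio, (L) holds for the regret with $r=\rho$ on $\mathcal F_n$, and for the squared distance with $r=\psi$ on $\mathcal F_n(\lambda)$. For every estimator of $\varphi(F)$, (L) holds with $r=N^{-1/2}+\rho$ on $\mathcal F_n$ in each of the ranges $p\le4$, $n\le\sqrt N$ and $n\ge N^2$. The constants do not depend on the estimator.

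(b) Replace $F^N$ by $F^N_\tau$ in $T_1,T_2,T_3$. With $\tau=b(\ell/N)$, (U) holds on $\mathcal F_n$ for $T_1$ with $r=N^{-1/2}+\rho$ and for $T_2$ with $r=\rho$. With $\tau=b(\log(en\psi)/N)$ for $n>N^\alpha$, and no clipping for $n\le N^\alpha$, (U) holds on $\mathcal F_n(\lambda)$ for $T_3$ with $r=\psi$.

**Proof of Theorems 1 and 2.** In proving (U) we may assume that the rate is below any given constant.

*Step 1: upper bounds for $T_1$ and $T_2$.* By (3) we may assume $\ell\le N$. For Theorem 1 let $\hat V=V_{F^N}$, take $\tau$ from Lemma 3(a), and put $r=\rho+\pi_1$. For Theorem 2 let $\hat V=V_{F^N_\tau}$, $\tau=b(\ell/N)$ and $r=\rho$.

Write $\tilde V=V_{F_\tau}$ and $\tilde V_N=V_{F^N_\tau}$, and let $\tilde\theta$ maximize $\tilde V$ on $\Theta$. By (8), $\delta_0:=\sup_\Theta|V_F-\tilde V|\lesssim\rho$. For $\theta\in\Theta$, optimality of $\tilde\theta$ gives
$$\tilde V(\tilde\theta)-\tilde V(\theta)\ge K\,\mathsf E((\theta-\tilde\theta)^T\eta)^2.$$
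The definition of $W$, used with $u=(\theta-\tilde\theta)/(2A)$, gives
$$|(\theta+\tilde\theta)^T\Gamma(\theta-\tilde\theta)|\le4A^2W+\tfrac12\mathsf E((\theta-\tilde\theta)^T\eta)^2.$$
Since $(\tilde V_N-\tilde V)(\theta)=-K\theta^T\Gamma\theta$, these imply
$$\tilde V_N(\theta)-\tilde V_N(\tilde\theta)\le4KA^2W+\delta_0-\tfrac12D(\theta).$$

For Theorem 2 put $\Delta=4KA^2W+\delta_0$. For Theorem 1 add $K\sup_\Theta\Lambda+|\hat V-\tilde V_N|(\tilde\theta)$ to it. In both cases Lemmas 2 and 3 and (8) give
$$\hat V(\theta)-\hat V(\tilde\theta)\le\Delta-\tfrac12D(\theta)\ \text{ on }\Theta,\qquad\mathsf E\Delta\lesssim r. \tag{16}$$

Suppose $\Delta<1/2$. By (5) and (16), the convex set $\{\theta\in R\times X:\hat V(\theta)\ge\hat V(\tilde\theta)\}$ has no point with $|a-a^*|=K^{-1/2}$. It contains $\tilde\theta$, so it lies in $\Theta$. Hence (16) applies to every maximizer of $\hat V$, and
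$$T_2\le2\Delta,\qquad T_1\le\Delta+|\hat V(\tilde\theta)-\varphi(F)|\le2\Delta+K|\tilde\theta^T\Gamma\tilde\theta|.$$
Markov's inequality and (9) prove (U).

*Step 2: upper bounds for $T_3$.* Put $u=\theta-\theta^*$. If $\hat V(\theta)\ge\hat V(\theta^*)$, then (5) gives
$$K\lambda\|u\|^2\le(\hat V-V_F)(\theta)-(\hat V-V_F)(\theta^*). \tag{17}$$
Fix $m\in[1,n]$ with $L=\log(en/m)\le N$. For $\hat V=V_{F^N}$ take $q\le1$ and $\tau$ from Lemma 3(b). For the clipped problem take $q=L/N$ and $\tau=b(q)$.

On $\Theta$, the right side of (17) is at most
$$(\hat V-\tilde V_N)(\theta)+|\hat V-\tilde V_N|(\theta^*)+2K|u^T\Gamma\theta^*|+K|u^T\Gamma u|+2\sup_\Theta|\tilde V-V_F|.$$
The first term is zero or at most $K\Lambda(\theta)$. By Lemma 3(b), Lemma 1 with $s=4L$, (8) and (9), the sum is at most $(1+\sqrt m\|u\|)Y$ for a variable $Y$ with $\mathsf EY\lesssim(L/N)^\alpha+H(q)$.

Thus $\|u\|^2\lesssim Y+mY^2$ for those $\theta\in\Theta$ with $\hat V(\theta)\ge\hat V(\theta^*)$. If this bound is below $1/K$, the convexity argument of Step 1 places all maximizers in $\Theta$. Otherwise we use $T_3\le2$. In either case
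$$T_3\lesssim Y+mY^2,\qquad\mathsf EY\lesssim(L/N)^\alpha+H(q). \tag{18}$$

Let $n>N^\alpha$. Put $r=\psi+\pi_2$ for Theorem 1 and $r=\psi$ for Theorem 2, and take $m=1/r\le N^\alpha$. By (4), $(L/N)^\alpha\le2r$. For the unclipped problem under (P), with $\vartheta=\frac{p-2}{p(p-1)}$,
$$q^{1-2/p}=(enr/N^{p-1})^\vartheta=(er)^\vartheta\pi_2^{1-\vartheta}\le er.$$
In the other cases $q=L/N$ and $H(q)\lesssim r$ by (3). So for small $r$ the conditions $L\le N$ and $q\le1$ hold, and (18) proves (U) with rate $r$.

For Theorem 1 we also have $K\lambda T_3\le T_2$ and $\rho\lesssim\psi+\pi_1$. Together with Step 1 this gives the rate $\psi+\min\{\pi_1,\pi_2\}$.

Now let $n\le N^\alpha$, so that $\hat V=V_{F^N}$ in both theorems. Put $\Gamma'=(\mathsf E_N-\mathsf E)zz^T$ and $s=1/(1-\alpha)\in(1,2]$. For a random vector $Z$ in a Euclidean space, symmetrization gives
$$\mathsf E\|(\mathsf E_N-\mathsf E)Z\|\le\frac2N\,\mathsf E\Big(\sum_i\|Z^i\|^2\Big)^{1/2}\le2N^{-\alpha}\big[\|Z\|\big]_s.$$
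Since $[z_j]_{2s}\lesssim1$, we get $\mathsf E\|\Gamma'\theta^*\|\lesssim\sqrt nN^{-\alpha}$ and, in the Frobenius norm, $\mathsf E\|\Gamma'\|\lesssim nN^{-\alpha}$. By (17),
$$\lambda\|u\|^2\le2\|\Gamma'\theta^*\|\,\|u\|+\|\Gamma'\|\,\|u\|^2.$$
Fix $\delta>0$. If $n\le c_\delta N^\alpha$ with $c_\delta$ small, then $\|\Gamma'\|\le\lambda/2$ with probability at least $1-\delta$, and on this event $T_3\le16\|\Gamma'\theta^*\|^2/\lambda^2$. If $c_\delta N^\alpha<n\le N^\alpha$, use (18) with $m=n$, where $\mathsf EY\lesssim N^{-\alpha}\le\psi/c_\delta$. In both cases Markov's inequality yields (U) with rate $\psi$.

*Step 3: lower bounds for all estimators.* We apply Lemma 4. Let
$$m_*=\max\{1,\lfloor\min\{(n-1)/2,\,1/\psi\}\rfloor\}.$$
For $m=m_*$ put $\chi=1\wedge((\log d)/N)$, with $d$ as in that lemma.

- If $n\le N^\alpha$, then $m_*\asymp n$ and $\chi\asymp1/N$.
- If $n>N^\alpha$, then $1/m_*\asymp\psi\wedge1$ and $m_*\le N^\alpha$. Hence $\log d\gtrsim\log(en/N^\alpha)$ and $\chi^\alpha\gtrsim1/m_*$.

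For the regret take $w=0$, $\delta=1/(2m)$ and $q=1\wedge(m^2(\log d)/N)$. The resulting bound has order $H(q)/m$. This is $\gtrsim\rho\wedge1$ if we choose $m=1$ for $p\le4$ and $m=m_*$ for $p>4$.

For the distance take $w=c_0$ and $m=m_*$. Let $(q,\delta')=(\chi,1/2)$ if $p\le4$, and $(q,\delta')=(1,\sqrt\chi/2)$ if $p>4$. Put $\delta=\min\{\delta',\kappa/(mv)\}$. Then $t\asymp\min\{\chi^\alpha,1/m\}$, so $mt^2\gtrsim\psi\wedge1$.

For the value, the parameters used for the regret satisfy $d\ge m^2$ if $p\le4$ or $n\ge N^2$. This gives the term $\rho$ in those ranges. If $p>4$ and $n\le\sqrt N$, then $\rho\lesssim N^{-1/2}$ by (3).

The term $N^{-1/2}$ is a lower bound for all $n$. To see this, let $\xi_1$ be $c=\min\{1,1/(2K)\}$ times a Bernoulli variable with mean $1/2$ or $1/2+1/(4\sqrt N)$, and let the other returns vanish. In both models $x_1=1$ is optimal, and the two values differ by at least $c/(4\sqrt N)$. The likelihood ratio has second moment $(1+1/(4N))^N\le e$, so the testing argument of Lemma 4 applies. Theorem 2 is proved.

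*Step 4: the term $\rho$ in $T_1$.* Only $p>4$ and $n\ge B'\sqrt N$, with $B'$ a large constant, remain. Let the $\xi_j$ be independent symmetric signs, so that $\varphi(F)=0$. Form $m=\lceil32K\sqrt N\rceil$ blocks of size $d=\lfloor n/m\rfloor\ge e^{16}$. Put
$$\delta=1\wedge\sqrt{(\log d)/(2N)}.$$
Then $\delta\asymp\rho\wedge1$ and $\delta\ge N^{-1/2}$.

For signs with mean $\delta$, a sample mean is at least $\delta/2$ with probability at least $1/2$. This is trivial if $\delta=1$ and follows from Chebyshev's inequality otherwise. The likelihood ratio against symmetric signs has second moment $(1+\delta^2)^N\le\sqrt d$. So for symmetric signs the same event has probability at least $1/(4\sqrt d)$. The largest sample mean $M$ in a block therefore satisfies
$$\mathsf E(\delta/2-M)_+\le\delta e^{-\sqrt d/4}+2^{1-d}N^{-1/2}\le\delta/16.$$

Give weight $1/m$ to the asset with the largest sample mean in each block, breaking ties by index. This portfolio has sample mean at least $\delta/4$ with probability at least $3/4$.

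The chosen columns of data, centred by their sample means, are independent. They have expectation zero by exchangeability. Hence the expected sample variance of the portfolio is at most $1/m$. With probability at least $1/2$ we thus have $T_1\ge\delta/4-4K/m\ge\delta/8$.

*Step 5: the terms $\pi_1$ and $\pi_2$.* Assume (P). Let $\pi=\pi_1$ for $T_1,T_2$, and $\pi=\pi_1\wedge\pi_2$ for $T_3$, where we may assume $n>N^\alpha$. For $q=k/(8N)\le1$,
$$k^p\asymp n\Big(\frac{H(q)}{\pi_1}\Big)^{\frac{p^2}{p-2}},\qquad\frac{k^{p-1}}{H(q)}\asymp n\Big(\frac{H(q)}{\pi_2}\Big)^{\frac{p^2-2p+2}{p-2}},$$
the second relation being needed only for $T_3$.

Let $k\ge1$ be the largest integer with $H(q)\le c_1(\pi\wedge1)$. For a small constant $c_1$, the conditions of Lemma 5 on $q_1$ and on the size of $n$ hold, and $H(q)\asymp\pi\wedge1$. That lemma gives (L) with rate $\pi$, except in two cases.

- No such $k$ exists. Then $\pi\wedge1\lesssim H(1/N)$, which is $\lesssim\rho$, and is $\lesssim\psi$ when $n>N^\alpha$.
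- For $T_3$, we have $H(q)<B\psi$. Then $\pi\wedge1\lesssim\psi$.

Steps 3 and 4 cover both cases. Each rate in Theorem 1 is comparable to its largest term, so the proof is complete. □

We can now say exactly when (2) holds uniformly over the class.

**Corollary.** Keep the assumptions of Theorem 1 and let $n=n(N)\ge3$. Require (2) uniformly on $\mathcal F_n$ for $T_1,T_2$, and uniformly on $\mathcal F_n(\lambda)$ for $T_3$.

1. Under (E), with $0\le\beta<1/2$, it holds for each of $T_1,T_2,T_3$ if and only if $\log n=o(N^{1-2\beta})$.
2. Under (P), with $0\le\beta<\alpha$, put
$$\gamma_1=p-\frac{\beta p^2}{p-2},\qquad\gamma_2=p-1-\frac{\beta(p^2-2p+2)}{p-2}.$$
It holds for each of $T_1,T_2$ if and only if $n=o(N^{\gamma_1})$, and for $T_3$ if and only if $n=o(N^{\max\{\gamma_1,\gamma_2\}})$.
3. Under either condition, with $\alpha\le\beta<2\alpha$, it fails for $T_1$, and it holds for $T_3$ if and only if $n=o(N^{2\alpha-\beta})$.

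**Proof.** For an error of exact order $r$, the uniform version of (2) is equivalent to $N^\beta r\to0$. Substitute the rates of Theorem 1, noting in part 2 that $\gamma_2>\alpha$. □

For fixed $n$ and exponential tails, the upper bounds give $T_1=O_P(N^{-1/2})$ and, if $C$ is positive definite, $T_3=O_P(N^{-1})$. This contains the theorem of [7] for problem (1).

Theorem 2 leaves one case open. For $p>4$ and $\sqrt N<n<N^2$, it determines the best rate among all estimators of $\varphi(F)$ only within a factor of order $\sqrt{\log N}$. Theorem 1 has no such exception.
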